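# No Short Menu for Success: How Many Directions Does Robust Recourse Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The recourse method StEP offers a rejected user directions computed from data. Each direction depends continuously on the points used to compute it, but may pass between groups of accepted users. StEP addresses this by clustering, which may break continuity. We ask how many directions a menu needs if it must vary continuously with the unordered dataset and always contain a direction that works. Suppose there are $m$ features, and the model accepts a ball of relative radius $\gamma$ around each accepted datapoint. For large datasets the answer is $\gamma^{-(m-2)}$, up to a factor polynomial in $m$, and we determine the leading constant as $\gamma\to0$. For smaller datasets, little can be saved over listing every accepted point. The lower bounds rest on a Borsuk–Ulam theorem for families of pairwise intersecting connected sets. They extend to multi-step methods and to methods with full access to the model.

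## 1 Introduction

A lender turns down an application and suggests three ways to improve it. Can the lender promise that one of them works, and also that the advice would have been nearly the same had its records been slightly different?

This question arises from Stepwise Explainable Paths (StEP), due to Hamer, Perello, Valladares, Viswanathan and Zick (2024). StEP takes a weighted sum of the vectors from the user to the accepted datapoints, and one of the axioms behind this formula is continuity in the dataset. Hamer et al. observe that the sum can point into the gap between two accepted groups. They therefore form $k$ clusters and offer one direction per cluster, with $k=3$ in their main experiments. Their axioms concern a fixed cluster, so they say nothing about the continuity of the resulting menu.

One might hope that a better clustering, or a few more directions, would secure both promises. We show that **any method keeping both promises needs exponentially many directions** on large datasets.

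### 1.1 Our Contributions

We determine the smallest possible menu size (Theorem 3.1). For $n$ datapoints and any fixed number $m\ge3$ of features, it is
$$\Theta\big(\min\{n,\ \gamma^{-(m-2)}\}\big).$$
Our bounds also track the dependence on $m$. For large $n$, a simple sweeping rule is optimal up to a factor $O(m^{3/2}\log m)$ for every $\gamma$, and up to a factor $1+o(1)$ as $\gamma\to0$. A menu that ignores the data and covers all directions has size of order $\gamma^{-(m-1)}$. Thus, reading a large dataset continuously saves exactly one dimension.

We also show that giving up continuity has a large cost. Every order-independent method that always succeeds has a dataset whose arbitrarily small perturbations elicit exponentially many well-separated recommendations (Theorem 4.2).

### 1.2 Related Work

Fokkema, de Heide and van Erven (2023) show that a single attribution cannot always provide recourse within a distance budget while varying continuously with the user. They suggest sets of attributions as a remedy. Leofante and Potyka (2024) obtain a form of robustness by reporting all approximate counterfactuals, and note that this set can be prohibitively large. Both works vary the user. We vary the data, impose no budget, and bound the size of every possible menu. We know of no earlier lower bound on menu size in terms of the margin.

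Conflicts between continuity and anonymity are classical in social choice (Chichilnisky, 1980) and root finding (Vassiliev, 1996). They also appear in invariant learning (Dym, Lawrence and Siegel, 2024). Borsuk–Ulam theorems for configuration spaces (Karasev, Hubard and Aronov, 2014; Blagojević and Ziegler, 2014) imply that $n$ directions are needed when $n$ is a prime power and $\gamma$ is small enough in terms of $n$. Our difficulty is that, for a given margin, one direction can serve many points. We must locate the obstruction among datasets that are well spread out.

Several of our ingredients are borrowed. Brambles come from Seymour and Thomas (1993), and the cohomological index argument from Fadell and Husseini (1988). Wiring expanders in space goes back to Kolmogorov and Barzdin (see Gromov and Guth, 2012). The exponent $m-2$ is that of the waist of the sphere, and Gromov's (2003) proof of the waist inequality also equalizes a function over many points. Theorem 4.2 is in the spirit of lower bounds for list replicability (Chase, Chornomaz, Moran and Yehudayoff, 2024).

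## 2 Preliminaries

Let $m\ge3$ and let $f:\mathbb R^m\to\{\pm1\}$ be a model. We place the rejected *point of interest* (PoI) at the origin. A *dataset* $\mathcal X=(y_1,\dots,y_n)$ lists accepted points, with repetitions allowed. As in StEP, a direction $d$ *succeeds* if $f(\lambda d)=1$ for some $\lambda>0$.

We write $S$ for the unit sphere in $\mathbb R^m$, and $S_0\subset\mathbb R^{m-1}$ for its equator. The letters $c,C$ denote positive absolute constants.

**Example 2.1.** Suppose a lender accepts only applicants close to one of two past customers, located at orthogonal unit vectors $y_1,y_2\in\mathbb R^3$. Rotate both customers by $180^\circ$ about their bisector. A direction that moves continuously and always succeeds must follow the same customer throughout. At the end, the customers have traded places. The dataset is the one we started with, but the direction has changed. One direction is therefore not enough.

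### 2.1 Data-driven Menus

Fix $\gamma\in(0,1)$ and let $\theta=\arcsin\gamma$. The model has *margin* $\gamma$ on $\mathcal X$ if it accepts the open ball of radius $\gamma\|y_i\|$ around each $y_i$. Let $f_{\mathcal X}$ be the model that accepts only these balls.

A vector $d$ *serves* $y$ if its ray meets the ball around $y$, that is, if
$$\langle d,y\rangle>\cos\theta\,\|d\|\,\|y\|.$$
The zero vector serves no point. Unless stated otherwise, a *cap* is a closed spherical cap in $S$ of angular radius $\theta$.

A *rule of size $k$* assigns to each dataset a nonempty set $\Phi(\mathcal X)\subset\mathbb R^m$ of at most $k$ vectors, called its *menu*. Like StEP, a rule sees only the accepted datapoints. We lift this restriction in Section 4.

## 3 Robust Menus

We first present a rule. Let $\mathrm{cov}(m,\gamma)$ be the least number of open caps of angular radius $\theta$ that cover the equator $S_0$, and let $W$ be the set of their centers. Algorithm 1 sweeps this covering to the latitude of the northernmost datapoint.

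> **Algorithm 1: Sweep**
>
> **Require:** dataset $\mathcal X$, centers $W\subset S_0$
>
> 1. $h\gets\max_i\ \langle y_i,e_m\rangle/\|y_i\|$
> 2. Offer the directions $(\sqrt{1-h^2}\,w,\ h)$ for $w\in W$.

### 3.1 The Size of an Axiomatically Justified Menu

We ask three things of a rule.

**Anonymity (A).** Reordering the datapoints does not change the menu. This is implicit in StEP's treatment of the dataset as a set.

**Continuity (C).** For each number of datapoints, the menu is a continuous function of their positions, in the Hausdorff metric.

**Guaranteed Success (GS).** For every dataset, and every model with margin $\gamma$ on it, some direction in the menu succeeds.

By considering $f_{\mathcal X}$, we see that (GS) holds exactly when every menu serves at least one point of its dataset. These requirements are weak. Directions may merge, split or shrink to zero, and the successful direction need not be cheap.

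Let $K(n,m,\gamma)$ be the least size of a rule satisfying (A), (C) and (GS) on nonempty datasets of at most $n$ points. It is nondecreasing in $n$ and nonincreasing in $\gamma$.

**Theorem 3.1.** *Let $m\ge3$, $n\ge2$ and $0<\gamma<1$.*

*(a) We have $\mathrm{cov}(m,\gamma)\le Cm^{3/2}(\log m)\gamma^{-(m-2)}$ and*
$$c\,\min\Big\{\frac{n}{m\log m+\log n},\ \gamma^{-(m-2)}\Big\}\ \le\ K(n,m,\gamma)\ \le\ \min\{n,\ \mathrm{cov}(m,\gamma)\}.$$

*(b) For fixed $\gamma$ and $\varepsilon\in(0,1)$, we have $K(n,m,\gamma)=\Theta(n)$ whenever $n\le\gamma^{-(1-\varepsilon)(m-2)}$, with constants independent of $m$.*

*(c) For fixed $m$, we have $K(n,m,\gamma)=\Theta(\min\{n,\gamma^{-(m-2)}\})$.*

*(d) For fixed $m$, as $\gamma\to0$,*
$$\sup_nK(n,m,\gamma)=(1-o(1))\,\mathrm{cov}(m,\gamma).$$

For instance, with three features the optimal size for large datasets is $(\pi+o(1))/\gamma$.

We prove the upper bounds here, the lower bounds of (a)–(c) in Sections 3.2 and 3.3, and part (d) in Appendix A.

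*Proof of the upper bounds.* Listing all datapoints gives $K\le n$.

Algorithm 1 satisfies (A) and (C). For (GS), write the normalized maximizer as $(\sqrt{1-h^2}\,v,h)$ with $v\in S_0$. Choose $w\in W$ with $\langle v,w\rangle>\cos\theta$. The corresponding direction serves the maximizer, since $(1-h^2)\langle v,w\rangle+h^2>\cos\theta$.

We bound $\mathrm{cov}$ by the random covering argument of Rogers (1957). Put $q=m-2$. A cap in $S_0$ of radius $\psi\le\pi/2$ projects onto a $q$-ball of radius $\sin\psi$, so its normalized measure is at least $c\sin^q\psi/\sqrt m$. Also, $\sin(a\theta)\ge a\gamma$ for $a\in[0,1]$. Hence $O(m^{3/2}(\log m)\gamma^{-q})$ random caps of radius $(1-1/m)\theta$ leave an uncovered set $R$ of expected measure at most $m^{-q}$. Fix a choice achieving this bound.

Enlarge these caps to open caps of radius $\theta$. While some point is uncovered, add such a cap centered there. The open caps of radius $\theta/m$ around the added centers are disjoint and lie in $R$. Each has measure at least $c(\gamma/m)^q/\sqrt m$, so we add only $O(\sqrt m\,\gamma^{-q})$ centers. ∎

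### 3.2 Ties Among Well-Spread Datapoints

We will find a dataset on which the menu is equally good for every datapoint. The menu then serves all of them or none. If $k$ caps cannot cover the dataset, a menu of size $k$ serves none.

For a prime $p$, let $Y=S\times\dots\times S$ be the space of $p$-point datasets on the sphere. The group $\mathbb Z_p$ acts on $Y$ and on $\mathbb R^p$ by cyclic shifts, and a map is *equivariant* if it commutes with these shifts. A *bramble* is a nonempty family of nonempty, connected, open subsets of $S$, any two of which intersect.

**Lemma 3.2.** *Let $V_1,\dots,V_t\subset S$ be open, and let $\mathcal U$ be a bramble whose members are unions of some of the $V_j$. Let $p\ge t$ be prime, and let $g:Y\to\mathbb R^p$ be continuous and equivariant. Then there is a dataset $\mathcal X\in Y$ that has a point in every $U\in\mathcal U$ and satisfies $g_1(\mathcal X)=\dots=g_p(\mathcal X)$.*

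*Proof.* All homology and cohomology has coefficients in $\mathbb F_p$. Let $\mathcal L$ consist of all unions of one or more members of $\mathcal U$. Every set in $\mathcal L$ is connected. For $U\in\mathcal L$, define the open set
$$G_U=\{\mathcal X\in Y:\ y_i\in U\text{ for some }i\}.$$
Note that $G_U\cup G_{U'}=G_{U\cup U'}$.

Since $S$ is simply connected and $U$ is nonempty and connected, $H_0(S,U)=H_1(S,U)=0$. The pair $(Y,G_U)$ is the $p$-fold product of the pair $(S,U)$. The Künneth formula therefore gives
$$H_i(Y,G_U)=0\quad\text{for }i<2p.\tag{1}$$

Define the *deficiency* of $U\in\mathcal L$ as the number of indices $j$ with $V_j\not\subset U$. It is at most $t-1$, and it strictly decreases when $U$ is replaced by a strictly larger member of $\mathcal L$.

We claim that if all members of a nonempty family $\mathcal F\subset\mathcal L$ have deficiency at most $r$, then
$$H_i\Big(Y,\bigcap_{U\in\mathcal F}G_U\Big)=0\quad\text{for }i<2p-r.\tag{2}$$
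We use induction on $r$ and, for fixed $r$, on $|\mathcal F|$. If $|\mathcal F|=1$, apply (1). This covers $r=0$, since only $\bigcup_jV_j$ can have deficiency zero.

Otherwise, pick $U\in\mathcal F$, and set $A=G_U$ and $B=\bigcap_{U'\in\mathcal F\setminus\{U\}}G_{U'}$. Then
$$A\cup B=\bigcap_{U'\in\mathcal F\setminus\{U\}}G_{U\cup U'}.$$
Each $U\cup U'$ strictly contains $U$ or $U'$, so it has deficiency at most $r-1$. Consider the Mayer–Vietoris sequence
$$H_{i+1}(Y,A\cup B)\to H_i(Y,A\cap B)\to H_i(Y,A)\oplus H_i(Y,B).$$
For $i<2p-r$, the left term vanishes by induction on $r$, and the right term by induction on $|\mathcal F|$. This proves (2).

Let $G=\bigcap_{U\in\mathcal U}G_U$, which is invariant under $\mathbb Z_p$. Since $p\ge t$, (2) gives $H_i(Y,G)=0$ for $i\le p-1$. By the Serre spectral sequence, the Borel cohomology $H^{p-1}_{\mathbb Z_p}(Y,G)$ vanishes. Hence the second map in
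$$\mathbb F_p\cong H^{p-1}_{\mathbb Z_p}(\mathrm{pt})\to H^{p-1}_{\mathbb Z_p}(Y)\to H^{p-1}_{\mathbb Z_p}(G)\tag{3}$$
is injective. The first map is injective because $Y$ has a fixed point, namely any constant tuple.

Suppose that the coordinates of $g$ are never all equal on $G$. Subtracting their mean and normalizing gives an equivariant map from $G$ to the unit sphere $Z$ of $\{z\in\mathbb R^p:\sum_iz_i=0\}$. This sphere has dimension $p-2$, and the action on it is free because $p$ is prime. So $H^{p-1}_{\mathbb Z_p}(Z)=H^{p-1}(Z/\mathbb Z_p)=0$. The injective composite (3) factors through this group, a contradiction. ∎

The number of datapoints depends only on $t$, although the bramble may have exponentially many members. This is what yields the nearly linear dependence on $n$ in Theorem 3.1.

We now turn the lemma into a combinatorial criterion. A *network* consists of finitely many compact connected subsets of $S$, called *wires*, and a probability measure $\nu$ on $S$. A *majority* is a connected union of wires whose $\nu$-measure exceeds $1/2$. The network is *$k$-resilient* if, for any $k$ caps, some majority misses all of them.

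**Lemma 3.3.** *Suppose a $k$-resilient network with $t$ wires exists. Then, for some prime $p\le2t$, every continuous equivariant $g:Y\to\mathbb R^p$ has all coordinates equal at some dataset that no $k$ caps cover. Consequently, $K(n,m,\gamma)>k$ for $n\ge2t$.*

*Proof.* For $\eta>0$, consider the $k$-tuples of cap centers for which some majority lies at distance greater than $\eta$ from the caps. These sets are open, grow as $\eta$ decreases, and cover the compact space of all $k$-tuples. So one value of $\eta$ works for all tuples.

Let $V_j$ be the open $\eta$-neighborhood in $S$ of the $j$-th wire. Any two majorities intersect, so their $\eta$-neighborhoods form a bramble whose members are unions of the $V_j$. No $k$ caps cover a dataset that meets every member. Choose a prime $p\in[t,2t]$ by Bertrand's postulate, and apply Lemma 3.2. This proves the first statement.

Now let $\Phi$ be a rule of size $k$ satisfying (A) and (C), and set
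$$g_i(\mathcal X)=\max_{d\in\Phi(\mathcal X)}\big(\langle d,y_i\rangle-\cos\theta\,\|d\|\big).\tag{4}$$
This map is continuous and equivariant, and $g_i>0$ exactly when the menu serves $y_i$. At the dataset found above, the menu cannot serve every point. Since the $g_i$ are equal there, it serves none, and (GS) fails. ∎

### 3.3 Resilient Networks

*Proof of the lower bounds in Theorem 3.1(a) and (b).* We use bounded-degree expanders (see Hoory, Linial and Wigderson, 2006) in the following form. There is an absolute constant $\Delta$ such that, for every $N\ge2$, some union of $\Delta$ matchings on $N$ vertices has at least $s$ edges leaving every set of $s\le N/2$ vertices. This follows from the usual statement by duplicating edges and coloring them greedily.

Deleting fewer than $N/3$ edges from this multigraph leaves a component with more than $N/2$ vertices. Otherwise, some union of components would have between $N/3$ and $N/2$ vertices, and all of its at least $N/3$ outgoing edges would have been deleted.

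Fix positive integers $k,r$ and a number $\delta\in(0,1)$, and let $N=3\Delta rk$. Place the vertices independently and uniformly on $S$, and let $\nu$ be uniform on them. The wire of an edge is the shorter great-circle arc between its endpoints. There are $t\le\Delta N/2$ wires.

If a wire meets a cap, the center of the cap is within Euclidean distance $\gamma$ of the plane spanned by that wire. These planes are uniformly distributed, and those of one matching are independent. The squared distance from a fixed unit vector to a uniform 2-plane has law $\mathrm{Beta}(\frac{m-2}{2},1)$. So the distance is at most $s$ with probability at most $s^{m-2}$.

Take a $\delta$-net of $S$ with at most $(3/\delta)^m$ points. By a union bound and $\binom Nr\le(eN/r)^r$, the probability that some cap meets $r$ wires of one matching is at most
$$\Delta\,(3/\delta)^m\,\big(3e\Delta k\,(\gamma+\delta)^{m-2}\big)^r.\tag{5}$$
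If (5) is less than one, there is a placement in which any $k$ caps meet fewer than $k\Delta r=N/3$ wires. This network is $k$-resilient, and Lemma 3.3 gives
$$K(n,m,\gamma)>k\quad\text{whenever }n\ge3\Delta^2rk.\tag{6}$$

For (a), we may assume $\gamma\ge n^{-1/(m-2)}$. Raising $\gamma$ to this value does not increase $K$ or change the claimed bound. Thus $m\log(1/\gamma)\le3\log n$. Take
$$\delta=\frac\gamma m,\qquad r=1+\Big\lceil\log\Delta+m\log\frac{3m}{\gamma}\Big\rceil,\qquad k=\Big\lfloor\min\Big\{\frac n{3\Delta^2r},\ \frac{\gamma^{-(m-2)}}{3e^3\Delta}\Big\}\Big\rfloor.$$
Then $r=O(m\log m+\log n)$. Since $(\gamma+\delta)^{m-2}\le e\gamma^{m-2}$, the last factor in (5) is at most $e^{-r}$, so (5) is less than one. By (6), $K\ge k+1$, which also holds trivially if $k=0$.

For (b), choose $\delta$ with $\gamma+\delta=\gamma^{1-\varepsilon/2}$. For $k\le n$, and $m$ larger than some $m_0(\gamma,\varepsilon)$,
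$$3e\Delta k(\gamma+\delta)^{m-2}\le3e\Delta\,\gamma^{\varepsilon(m-2)/2}\le\gamma^{\varepsilon m/4}.$$
So (5) is less than one for some $r$ depending only on $\gamma$ and $\varepsilon$, and (6) gives $K\ge n/(3\Delta^2r)$. If $m\le m_0$, then $n$ is bounded and $K\ge1$ suffices. ∎

In fixed dimension, a grid removes the logarithm.

*Proof of Theorem 3.1(c).* The map $z\mapsto(z,1)/\|(z,1)\|$ embeds $[0,1]^{m-1}$ in $S$, and multiplies distances by at least some $b_m>0$. For an integer $L\ge1$, let $\nu$ be uniform on the image of the grid $\{1/L,\dots,1\}^{m-1}$. The wires are the images of the axis-parallel segments that cross the cube through grid points. There are $L^{m-2}$ wires for each of the $m-1$ axes.

A cap has Euclidean diameter $2\gamma$. If $L<b_m/(2\gamma)$, it meets at most one wire per axis.

Join two independent uniform grid points by changing one coordinate at a time. The $j$-th wire of this route is uniform among the wires of axis $j$. Hence any given $k$ caps meet a wire of the route with probability at most $(m-1)k/L^{m-2}$. If this is below $1/2$, some grid point is joined to more than half of the grid by wires missing the caps. The network is then $k$-resilient.

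Take the largest $L$ with $L<b_m/(2\gamma)$ and $2(m-1)L^{m-2}\le n$. Lemma 3.3 gives $K\ge L^{m-2}/(2(m-1))$, which has the claimed order. If no such $L$ exists, $\min\{n,\gamma^{-(m-2)}\}$ is bounded in terms of $m$. The upper bound follows from (a). ∎

## 4 Consequences for StEP and Other Methods

### 4.1 Clustering, Paths and Model Access

**Clustering.** Consider StEP with any weight function and any order-independent clustering, hard or soft, into $k<K(n,m,\gamma)$ clusters. Either its menu is discontinuous, or there is an instance with margin $\gamma$ on which every direction fails. For $k=3$, this already happens on very simple data.

**Example 4.1.** Let $m\ge9$ and $\gamma\le1/\sqrt2$, and consider datasets of five orthonormal vectors. They form a Stiefel manifold, which is $(m-6)$-connected and hence 3-connected. By Dold's theorem (1983), a 3-connected free $\mathbb Z_5$-space has no equivariant map to a 3-sphere with a free action. So for any rule satisfying (A) and (C), the five values (4) coincide on some such dataset. No direction serves two orthogonal points, so a menu of at most four directions fails there. Repeating each point gives the same conclusion for five equally large, perfectly separated clusters.

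**Multi-step recourse.** Suppose an order-independent method produces $k$ paths of $T$ steps, and the endpoint of each step depends continuously on the dataset. These endpoints form a menu of size $kT$. Any endpoint accepted by $f_{\mathcal X}$ serves a datapoint. Guaranteeing an accepted endpoint therefore requires $kT\ge K(n,m,\gamma)$.

**Model access.** For data on $S$, the model $f_{\mathcal X}$ accepts $z$ exactly when the score $\gamma-\min_i\|z-y_i\|$ is positive. This score ignores the order of the data and varies continuously with it in the uniform norm. So an explainer that is continuous in the score induces a rule satisfying (A) and (C), which extends to all datasets by normalizing the points. Our lower bounds therefore apply to such explainers. Access to rejected datapoints does not help either, since we may keep them fixed outside the ball of radius 2.

### 4.2 Methods That Give Up Continuity

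Pointing at a nearest accepted neighbor always succeeds, but the recommendation jumps at ties. Every always-successful anonymous rule has such ties, among very many alternatives.

**Theorem 4.2.** *Let $\Phi$ be a rule of any size satisfying (A) and (GS). Let $\varphi>0$ satisfy $\theta+\varphi<\pi/2$. For every $n\ge2$, there is a dataset $\mathcal X$ of at most $n$ points with the following property. The menus offered on any neighborhood of $\mathcal X$ together contain at least*
$$c\,\min\Big\{\frac n{m\log m+\log n},\ \big(\sin(\theta+\varphi)\big)^{-(m-2)}\Big\}$$
*directions with pairwise angles at least $\varphi$.*

*Proof.* Apply the construction for Theorem 3.1(a) to caps of radius $\theta+\varphi$. It gives an integer $k$ such that $k+1$ is at least the stated bound. The case $k=0$ is trivial. Otherwise it gives a $k$-resilient network with $2t\le n$. Take $p$ from Lemma 3.3.

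Let $A_i\subset Y$ be the set of datasets whose menu serves their $i$-th point. By (GS) these sets cover $Y$, and by (A) cyclic shifts permute them. Thus $g_i=\mathrm{dist}(\cdot,A_i)$ defines a continuous equivariant map with $\min_ig_i=0$ everywhere. Lemma 3.3 gives a dataset $\mathcal X$ that lies in the closure of every $A_i$ and is not covered by $k$ caps of radius $\theta+\varphi$.

Fix a neighborhood of $\mathcal X$. Among the nonzero directions offered on it, choose a maximal set $D$ with pairwise angles at least $\varphi$. This set is finite. Each $y_i$ is a limit of points served by offered directions, so it lies within angle $\theta+\varphi$ of a member of $D$. Hence $|D|\ge k+1$. ∎

## 5 Discussion and Conclusion

No choice of clustering lets a short menu be anonymous, continuous and always successful. On large datasets these axioms force about $\gamma^{-(m-2)}$ directions, and a rule that extracts a single number from the data is asymptotically optimal.

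Our results have limitations. They concern the worst case. If menus never contain the zero vector, the values (4) are strictly negative at the dataset we find, so the failure persists on an open set. That set may still have small probability. Anonymity is also essential, since always pointing at the first row of the dataset satisfies the other two axioms.

Algorithm 1 is a benchmark for menu size. It ignores cost, and it violates StEP's rotation axiom. Adding that axiom would force $n$ directions: on a regular $n$-gon centered at the PoI, any direction that serves a point has $n$ distinct rotated copies.

Two questions remain open. One is to close the polynomial gap in $m$ in Theorem 3.1(a). The other is to find the best failure probability of a short Lipschitz menu on random data.

## Appendix A: Asymptotic Optimality of the Sweep

We prove Theorem 3.1(d). Put $q=m-2$. Write $\sigma$ for the uniform probability measure on $S$, $\mathcal H^q$ for Hausdorff measure, and $\omega_q$ for the volume of the unit $q$-ball.

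**Coverings.** There is a constant $\kappa=\kappa(q)>0$ with the following property (Gruber, 1993). If $D$ is a $q$-dimensional Euclidean ball or the sphere $S_0$, the least number of balls of radius $\rho$ covering $D$ is $(\kappa+o(1))\mathcal H^q(D)\rho^{-q}$ as $\rho\to0$. In particular,
$$\mathrm{cov}(m,\gamma)\sim\kappa\,\mathcal H^q(S_0)\,\gamma^{-q}.$$

**Lemma A.1.** *For each $\tau\in(0,1)$ there is $\eta>0$ with the following property. For every $q$-ball $D$ and all sufficiently small $\rho$, if $J$ balls of radius $\rho$ cover all but an $\eta$ fraction of $D$, then $J\ge(1-\tau)\kappa\,\mathcal H^q(D)\rho^{-q}$.*

*Proof.* Let $a\in(0,1)$ and enlarge the balls to radius $(1+a)\rho$. Take a maximal $2a\rho$-separated set among the points of $D$ that remain uncovered. The open balls of radius $a\rho$ around these points are disjoint and miss the original balls. For small $\rho$, each has at least a third of its volume in $D$. So there are at most $3\eta\,\mathcal H^q(D)/(\omega_qa^q\rho^q)$ such points. Adding balls of radius $(1+a)\rho$ at these points covers $D$, whence
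$$\frac{J\rho^q}{\mathcal H^q(D)}\ge\frac{\kappa-o(1)}{(1+a)^q}-\frac{3\eta}{\omega_qa^q}.$$
Choose $a$ small, and then $\eta$ small. ∎

*Proof of Theorem 3.1(d).* Let $\gamma_j\to0$ and $k_j=\sup_nK(n,m,\gamma_j)$. By part (a), $k_j\gamma_j^q$ is bounded. It suffices to show that each of its subsequential limits is at least $\kappa\,\mathcal H^q(S_0)$. We use standard results on sets of finite perimeter from Ambrosio, Fusco and Pallara (2000), cited as AFP. They apply on $S$ through charts.

**Some $k_j$ caps cut the sphere.** Suppose that the complement of any $k_j$ caps had a component with $\sigma>1/2$. That component contains a compact connected set with $\sigma>1/2$, which still misses the caps when they are moved slightly. By compactness, finitely many such sets form a $k_j$-resilient network with $\nu=\sigma$. Lemma 3.3 then contradicts the definition of $k_j$.

So there are $k_j$ caps whose complement has only components with $\sigma\le1/2$. Group these components into three open sets $A_1^j,A_2^j,A_3^j$, possibly empty, each with $\sigma\le1/2$. This is possible because, among four or more groups, the two smallest can be merged.

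**The limiting cut.** The boundary of each $A_i^j$ lies in the boundaries of the caps, so its perimeter is $O(k_j\gamma_j^q)=O(1)$. The total measure of the caps tends to zero. By compactness (AFP, Theorem 3.39), along a subsequence the sets converge in $L^1$ to a partition $E_1,E_2,E_3$ of $S$. Each $E_i$ has finite perimeter and $\sigma(E_i)\le1/2$. We may also assume that the measures placing mass $\gamma_j^q$ at each cap center converge weakly to a measure $\mu$. Then $\mu(S)=\lim k_j\gamma_j^q$.

Let $\Sigma$ be the union of the reduced boundaries of the $E_i$. At $\mathcal H^q$-almost every point of $\Sigma$, the partition blows up to two complementary half-spaces belonging to different parts. Moreover, $2\mathcal H^q(\Sigma)=\sum_i\mathrm{Per}(E_i)$ (AFP, Theorems 3.59 and 4.17). The spherical isoperimetric inequality gives $\mathrm{Per}(E)\ge2\sigma(E)\mathcal H^q(S_0)$ when $\sigma(E)\le1/2$. Therefore
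$$\mathcal H^q(\Sigma)\ge\mathcal H^q(S_0).\tag{7}$$

**The density of caps on the cut.** Fix a point $z\in\Sigma$ with such a blow-up, say between $E_1$ and $E_2$. Fix $\tau\in(0,1)$, and take $\eta$ from Lemma A.1. In normal coordinates at $z$, consider the cylinder $D\times[-\tau s,\tau s]$. Here $D$ is the $q$-ball of radius $s$ around $z$ in the hyperplane separating the half-spaces.

Take $s$ small and then $j$ large. Then $A_1^j$ fills all but an $\eta/2$ fraction of one half of the cylinder, and $A_2^j$ does so for the other half. By Fubini's theorem, all but an $\eta$ fraction of the vertical segments meet both sets. Each such segment must meet a cap.

The caps meeting the cylinder have centers within distance $(1+2\tau)s$ of $z$. In our coordinates, each lies in a ball of radius $(1+\tau)\gamma_j$. The projections of these balls cover all but an $\eta$ fraction of $D$. Lemma A.1 and weak convergence give
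$$\mu\big(\overline B(z,(1+2\tau)s)\big)\ge(1-\tau)(1+\tau)^{-q}\,\kappa\,\omega_qs^q.$$

Letting $s\to0$ and then $\tau\to0$, the lower $q$-dimensional density of $\mu$ at $z$ is at least $\kappa$. This holds at $\mathcal H^q$-almost every point of $\Sigma$, so $\mu(S)\ge\kappa\,\mathcal H^q(\Sigma)$ by the density theorem (AFP, Theorem 2.56). With (7), we conclude that $\lim k_j\gamma_j^q\ge\kappa\,\mathcal H^q(S_0)$. ∎
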